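# Uniqueness and Mode Collapse for Diffusion Models on Function Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model on function space generates a random function by solving a reverse-time stochastic differential equation. One solution of this equation samples the data distribution. Is it the only one, and do finite-resolution samplers converge to it? Uniqueness has been known for data with bounded Cameron–Martin support and for smooth reweightings of a Gaussian measure. We show that it fails in general. For every trace-class noise there is a compactly supported data law whose reverse equation, with the exact score and initial law, has a solution that collapses onto a rare mode. DDPM on a fixed time grid selects that mode as the resolution grows. Conversely, we prove pathwise uniqueness whenever the noised data have finite relative entropy with respect to a noised log-concave measure. No smoothness of the score is assumed, and the result also covers the probability flow ODE. Samplers that share a seed then converge to one random function, even under non-nested refinement. Together, these results show that a smoothness class guarantees uniqueness exactly when it lies in the Cameron–Martin space. For arbitrary data, a spurious solution with bounded path density exists exactly when the score-matching formula for relative entropy fails.

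## 1. Introduction

Diffusion models for fields and PDE solutions are posed on function space so that their behavior will not depend on the grid [10, 15, 20]. This requires the reverse-time equation to determine a single process. Pidstrigach, Marzouk, Reich, and Wang [20] point out that, without uniqueness, an algorithm might approximate a solution that does not sample the data. They exclude this possibility for two families of data laws. To our knowledge, the general question has remained open. We answer it negatively, determine the smoothness classes that guarantee uniqueness, and prove uniqueness for a much larger family of laws.

Let $X$ be the data, $\bar Y_t=tX+W_t$ its noisy observation, and $P_m$ a finite-rank projection. The continuum and finite denoisers are
$$
D_t(\bar Y_t)=\mathbb E[X\mid \bar Y_t],\qquad 
D^m_t(P_m\bar Y_t)=\mathbb E[P_mX\mid P_m\bar Y_t].
$$
Our starting point is Shikhman's analysis of functional flow matching [21]. It treats the finite target as a conditional expectation, proves that it converges to the continuum target, and compares dynamics along population paths without assuming uniqueness. We use this approach to prove uniqueness.

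The difficulty is a mismatch of norms. The targets converge in the ambient norm, whereas the available stability estimates use the stronger Cameron–Martin norm. In that norm, $P_mD_t-D^m_t$ need not be small. It does have conditional mean zero given the observations, and this makes its effect on each output coordinate vanish weakly. Weak convergence is enough to place any two solutions at finite Cameron–Martin distance. An entropy estimate then shows that the distance is zero.

Without an assumption on the data, the failure can be severe. In the example of Section 7, 99% of the data can lie within $0.01$ of a prescribed function, while an exact solution of the reverse equation returns zero at least 99% of the time.

### 1.1. Contributions

1. **Uniqueness without Lipschitz scores.** Finite relative entropy from a log-concave law gives pathwise uniqueness for the reverse SDE, the probability flow ODE, and the samplers between them (Theorem 5.3). The reference law need not be related to the noise covariance.
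2. **Convergence under refinement.** Under the same condition, finite samplers with a common seed converge to the continuum sampler. The observations need not be nested, and their drifts need not be uniformly Lipschitz (Theorem 6.2).
3. **Failure of uniqueness and a sharp threshold.** We construct spurious solutions and show that DDPM can collapse in the same way (Theorem 7.1). The Cameron–Martin space is the exact smoothness threshold (Corollary 7.2).
4. **A criterion for arbitrary data.** Uniqueness among solutions with bounded path density is equivalent to the identity between score error and relative entropy (Theorem 8.1).

## 2. Related Work

Pidstrigach et al. [20] show that the time reversal of the noising process solves the reverse SDE. They prove uniqueness for bounded Cameron–Martin support, and for reweightings of a Gaussian measure by a potential with Lipschitz gradient. Lim et al. [15] work with Cameron–Martin data, and Hagemann et al. [10] analyze discretized reverse equations. For functional flow matching [14], Zhang and Scott [25] assume that the ODE is well posed. Chen and Vanden-Eijnden [4] verify this for bounded Cameron–Martin support and for Gaussian data whose covariance commutes with, and is dominated by, that of the noise. The flow convergence theorem of [21] assumes a mesh-uniform Lipschitz bound. Cont [5] studies the finite-dimensional ODE under weak regularity.

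Our solution class follows DiPerna–Lions theory, which Ambrosio and Figalli [2] developed for Cameron–Martin-valued fields on Wiener space. The drifts here generally take values outside that space, and the marginals at different times can be mutually singular. The two-point estimate in Section 4 is modeled on Crippa and De Lellis [6]. The passage from uniqueness to convergence is the argument of Gyöngy and Krylov [9].

The reverse SDE is a form of stochastic localization [17]. Its strong solvability is an instance of the innovations problem, solved for independent finite-energy signals by Allinger and Mitter [1]. Strong solutions for Ising measures on infinite trees were constructed by Nam, Sly, and Zhang [18]; the sharp factor-of-IID threshold for that model appears in [19]. Covariance bounds for log-concave posteriors underlie the Lipschitz transport maps of [16].

Our counterexample uses the detection boundary for sparse Gaussian mixtures [7, 12]. That abrupt transitions in denoising obstruct diffusion samplers was argued for spin glasses in [8]. Section 8 uses the link between extremal solutions and martingale representation due to Jacod and Yor [13].

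## 3. Setting and notation

### 3.1. The noising process

Let the noise have an injective trace-class covariance $C$, with eigenvalues $c_k$, on an infinite-dimensional separable Hilbert space $\mathsf H$. White noise is included by taking $\mathsf H$ to be a negative Sobolev space. We rescale the eigen-coordinates so that the noise has independent standard coordinates. Thus
$$
\mathsf H=\Big\{x:\ \|x\|^2=\sum_kc_kx_k^2<\infty\Big\},
$$
and the Cameron–Martin space is $\ell^2$, with norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. A Brownian motion is a sequence of independent standard Brownian motions. It has continuous paths in $\mathsf H$.

Let $X\sim\mu$ with $\mathbb E\|X\|^2<\infty$, and let $W$ be an independent Brownian motion. Set
$$
\bar Y_t=tX+W_t,\qquad p_t=\operatorname{Law}(\bar Y_t),\qquad D_t(y)=\mathbb E[X\mid\bar Y_t=y].
$$
Time is the signal-to-noise ratio. The usual Ornstein–Uhlenbeck noising process at time $r$ is $\bar Y_t/\sqrt{t(1+t)}$ with $t=(e^r-1)^{-1}$. A superscript, as in $p_t^\pi$ or $D_t^\pi$, indicates another data law.

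### 3.2. Samplers and admissible solutions

Fix a starting time $s>0$ and a constant $\eta\ge0$. Put $\alpha=(1+\eta^2)/2$ and consider
$$
dY_t=v_t(Y_t)\,dt+\eta\,dB_t,\qquad v_t(y)=\alpha D_t(y)+(1-\alpha)\frac yt,\qquad t\ge s. \tag{3.1}
$$
This is the reverse SDE when $\eta=1$ and the probability flow ODE when $\eta=0$. A solution is a continuous adapted $\mathsf H$-valued process satisfying the integral equation, on a filtered space where $B$ is a Brownian motion with $B_s=0$. Its *seed* is $(Y_s,B)$, and its *output* is $\lim_{t\to\infty}Y_t/t$.

The bridge $(\bar Y_u-\frac ut\bar Y_t)_{u\le t}$ is independent of $(X,\bar Y_t)$. Hence conditioning $X$ on $\bar Y_t$ is the same as conditioning it on $(\bar Y_u)_{u\le t}$. By Lévy's characterization,
$$
\bar B_t=\bar Y_t-\bar Y_s-\int_s^tD_u(\bar Y_u)\,du \tag{3.2}
$$
is a Brownian motion in the filtration of $\bar Y$. So $\bar Y$ solves the reverse SDE and has output $X$.

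The denoiser is defined only $p_t$-almost everywhere. We therefore consider solutions that do not depend on its values on null sets.

**Definition 3.1 (Admissible solution).** A solution on $[s,T]$ is *admissible* if, for every $\varepsilon>0$, there are a stopping time $\tau$ and a constant $K$ such that
$$
\mathbb P(\tau\le T)\le\varepsilon,\qquad \mathbb P(Y_t\in\cdot\,,\ t<\tau)\le Kp_t\quad(s\le t\le T).
$$
*Pathwise uniqueness* means that two admissible solutions on the same filtered space with the same seed coincide almost surely.

An admissible solution is not required to have the marginals $p_t$.

### 3.3. Finite-rank observations

Let $P_mx=\sum_{i\le d_m}\langle e_{m,i},x\rangle e_{m,i}$, where the $e_{m,i}$ are orthonormal in $\ell^2$ and define continuous functionals on $\mathsf H$. We assume that $P_mx\to x$ in $\mathsf H$ for every $x\in\mathsf H$. The $P_m$ are then uniformly bounded on $\mathsf H$. Their ranges need not be nested. The projection onto the first $m$ coordinates is written $\Pi_m$.

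The finite drift is
$$
v^m_t(z)=\mathbb E[P_mv_t(\bar Y_t)\mid P_m\bar Y_t=z]=\alpha D^m_t(z)+(1-\alpha)z/t .
$$
It is smooth, and $\nabla D^m_t(z)=\operatorname{Cov}(P_mX\mid P_m\bar Y_t=z)$. For a seed $(\xi,B)$ with $\xi\sim p_s$, the finite sampler is
$$
dY^m_t=v^m_t(Y_t^m)\,dt+\eta P_m\,dB_t,\qquad Y^m_s=P_m\xi. \tag{3.3}
$$

The score of $(P_m)_\#p_t$ is $D_t^m(z)-z/t$, so these laws solve the Fokker–Planck equation of (3.3). By the superposition principle [23], a narrowly continuous solution of a finite-dimensional Fokker–Planck equation with integrable coefficients is the marginal flow of a weak solution of the SDE. Since $v^m$ is locally Lipschitz, (3.3) has a unique global strong solution, and $Y^m_t\sim(P_m)_\#p_t$.

The first part of the next lemma is the argument of [21, Section 5].

**Lemma 3.2 (Conditional targets and their residuals).** *Let $\zeta$ be a random element of a Polish space, and let $\zeta_m$ be measurable functions of $\zeta$ with $\zeta_m\to\zeta$ almost surely.*

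*(i) If $V=V(\zeta)$ is Hilbert-valued and square integrable, then $\mathbb E[V\mid\zeta_m]\to V$ in $L^2$.*

*(ii) If real variables $f_m(\zeta)$ are bounded in $L^2$ and $\mathbb E[f_m\mid\zeta_m]=0$, then $f_m\to0$ weakly in $L^2$.*

*Proof.* For bounded continuous $g$, best approximation gives
$$
\|V-\mathbb E[V\mid\zeta_m]\|_{L^2}\le\|V-g(\zeta_m)\|_{L^2}\to\|V-g(\zeta)\|_{L^2}.
$$
Such $g$ are dense, which proves (i). For (ii), apply (i) to $\mathbb E[Vf_m]=\mathbb E[(V-\mathbb E[V\mid\zeta_m])f_m]$. ∎

Part (i), the strong convergence of $P_m$, and dominated convergence give
$$
\int_s^T\mathbb E\|v^m_t(P_m\bar Y_t)-v_t(\bar Y_t)\|^2\,dt\longrightarrow0. \tag{3.4}
$$

## 4. From conditional targets to uniqueness

The following criterion does not use the special form of the drift. In this section, $(p_t)_{s\le t\le T}$ is any measurable family of laws on $\mathsf H$ with bounded second moments, and $v\in L^2(dt\,p_t;\mathsf H)$. We write $v_t^m(z)$ for a version of $\mathbb E_{y\sim p_t}[\Pi_mv_t(y)\mid\Pi_my=z]$.

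**Proposition 4.1 (Uniqueness criterion).** *Suppose there is $\ell<\infty$ with the following property. For every $m$ there are a continuous field $\bar v^m:[s,T]\times\mathbb R^m\to\mathbb R^m$, with continuous spatial Jacobian of operator norm at most $\ell$, and a Borel function $\kappa_m\ge0$ such that, for almost every $t$,*
$$
\int\kappa_m(t,\Pi_my)\,p_t(dy)\le\ell,
$$
$$
\operatorname{Cov}_{y\sim p_t}(\Pi_mv_t(y)\mid\Pi_my=z)\preceq\kappa_m(t,z)I, \tag{4.1}
$$
$$
|v^m_t(z)-\bar v^m_t(z)|^2\le\kappa_m(t,z), \tag{4.2}
$$
$$
|v^m_t(z)-v^m_t(z')|\le\{\kappa_m(t,z)+\kappa_m(t,z')\}\,|z-z'|. \tag{4.3}
$$
*Then pathwise uniqueness holds for $dY=v_t(Y)\,dt+\eta\,dB$ on $[s,T]$.*

*Proof.* Let $Y,Y'$ be admissible solutions with the same seed, and put $\Delta=Y-Y'$. Choose stopping times $\tau,\tau'$ and a common constant $K$ as in Definition 3.1. It suffices to prove $\Delta=0$ on $A=\{\tau\wedge\tau'>T\}$.

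*Step 1: the difference lies in $\ell^2$.* Fix $t_1\in[s,T]$ and a finitely supported $e$ with $|e|=1$. Take $m$ large enough that $\Pi_me=e$. Start the equation
$$
dz_t=\bar v^m_t(z_t)\,dt+\eta\Pi_m\,dB_t
$$
from $z$ at time $u\le t_1$, and set $F_u(z)=\langle e,z_{t_1}\rangle$. Subtracting the noise gives an ODE for each path of $B$. Consequently, $F_u$ is $C^1$, depends on $B$ only through its increments after $u$, and satisfies
$$
|\nabla F_u|\le R:=e^{\ell(T-s)}.
$$

The path $\Pi_m(Y-\eta B)$ is absolutely continuous. Differentiating the ODE flow along it gives the Alekseev–Gröbner formula
$$
\langle e,Y_{t_1}\rangle=F_s(\Pi_mY_s)+\int_s^{t_1}\big\langle\nabla F_u(\Pi_mY_u),\ r^m_u(Y_u)+b^m_u(\Pi_mY_u)\big\rangle\,du, \tag{4.4}
$$
where $r^m_u=\Pi_mv_u-v^m_u\circ\Pi_m$ and $b_u^m=v_u^m-\bar v_u^m$. Let $I_m$ be the part of the integral containing $r^m$, and define $I_m'$ in the same way from $Y'$.

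We claim that $\mathbf 1_AI_m\to0$ weakly in $L^2(\mathbb P)$. Fix $u$ outside a null set. Write $\beta$ for the path of increments after $u$, and let $\rho$ be the product of $p_u$ and Wiener measure. Define
$$
f_m(y,\beta)=\langle\nabla F_u(\Pi_my;\beta),r^m_u(y)\rangle .
$$
Under $\rho$, this variable has conditional mean zero given $(\Pi_my,\beta)$. By (4.1), its second moment is at most $R^2\ell$. Lemma 3.2(ii) gives $f_m\to0$ weakly in $L^2(\rho)$.

The increments of $B$ after $u$ are independent of $(Y_u,\mathbf 1_{u<\tau})$, and $A\subset\{u<\tau\}$. Thus the law of $(Y_u,\beta)$ restricted to $A$ is at most $K\rho$. The linear map $f\mapsto\mathbf 1_Af(Y_u,\beta)$ therefore has norm at most $\sqrt K$ from $L^2(\rho)$ to $L^2(\mathbb P)$, and it preserves weak convergence. Dominated convergence in $u$ proves the claim. The same argument applies to $I_m'$.

Subtract (4.4) for the two solutions. The terms $F_s$ cancel, leaving
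$$
\mathbf 1_A\langle e,\Delta_{t_1}\rangle\le\mathbf 1_A(I_m-I_m')+G_m,\qquad 
G_m=\mathbf 1_AR\int_s^T\big\{|b^m_u(\Pi_mY_u)|+|b^m_u(\Pi_mY'_u)|\big\}\,du .
$$
By (4.2), $G_m$ is bounded in $L^2$. A subsequence converges weakly to some $G\in L^2$, which depends on neither $e$ nor $t_1$. Weak limits preserve inequalities, so $\langle e,\Delta_{t_1}\rangle\le G$ almost surely on $A$. Take countable dense sets of $e$ and $t_1$ and use the continuity of each coordinate. This gives
$$
\sup_{s\le t\le T}|\Delta_t|\le G<\infty\quad\text{almost surely on }A. \tag{4.5}
$$

*Step 2: the difference is zero.* By Lemma 3.2(i), along a subsequence, $v^m_t(\Pi_my)\to v_t(y)$ in $\mathsf H$ for $dt\,p_t$-almost every $(t,y)$. Along this subsequence, set
$$
\chi_t=\liminf_m\{\kappa_m(t,\Pi_mY_t)+\kappa_m(t,\Pi_mY_t')\}.
$$
Fatou's lemma gives $\mathbb E[\mathbf 1_A\int_s^T\chi_t\,dt]\le2K\ell(T-s)$. The norm $|\cdot|$ is lower semicontinuous on $\mathsf H$. Hence (4.3) gives $|v_t(Y_t)-v_t(Y'_t)|\le\chi_t|\Delta_t|$ almost everywhere on $[s,T]\times A$. Therefore
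$$
|\Delta_t|\le\int_s^t\chi_u|\Delta_u|\,du\quad\text{on }A .
$$
By (4.5), Grönwall's inequality applies and yields $\Delta=0$. ∎

**Remark 4.2 (Operator norm and trace).** A direct bound on $|r^m|$ would require the trace of the covariance in (4.1), which can grow with $m$. Testing against one output direction requires only its operator norm. That bound need not tend to zero, because Lemma 3.2(ii) supplies the limit.

## 5. Finite entropy from a log-concave law

A probability measure on $\mathsf H$ is log-concave if its finite-dimensional continuous linear images are log-concave. Degenerate measures are allowed.

**Assumption 5.1 (Finite entropy at time $T$).** There is a log-concave probability measure $\pi$ on $\mathsf H$ with
$$
\mathcal K:=\operatorname{KL}(p_T\,\|\,p_T^\pi)<\infty .
$$

The assumption holds for every $T$ in each of the following cases.

- **Reweightings.** If $\operatorname{KL}(\mu\|\pi)<\infty$, it follows from data processing. This includes $\mu\propto e^{-\Phi}\pi$ for any measurable $\Phi$ bounded below. The prior $\pi$ may be Gaussian, uniform, or Besov with exponent at least one. Discontinuous likelihoods and hard constraints of positive prior probability are allowed.
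- **Cameron–Martin perturbations.** Suppose $X=X'+V$ with $X'\sim\pi$ and $\mathbb E|V|^2<\infty$, where $V$ may depend on $X'$. Convexity of relative entropy and the Cameron–Martin formula give $\mathcal K\le T\,\mathbb E|V|^2/2$. Taking $\pi=\delta_0$ covers every law with $\mathbb E|X|^2<\infty$.

Use the coordinate projections $\Pi_m$ in this section. The finite posterior under $\pi$ is a log-concave measure multiplied by $e^{\langle z,x\rangle-t|x|^2/2}$. The Brascamp–Lieb inequality [3], applied on its affine hull, bounds its covariance by $I/t$. Thus
$$
0\preceq\nabla D^{\pi,m}_t(z)\preceq LI\quad\text{for all }m\text{ and }z, \tag{5.1}
$$
with $L=1/s$ when $t\ge s$.

**Lemma 5.2 (Entropy controls the finite denoiser).** *Suppose Assumption 5.1 holds, $0<t\le T_0<T$, and (5.1) holds at time $t$. Put $\Lambda=L+(T-T_0)^{-1}$. There are jointly Borel functions $k=k_m(t,\cdot)\ge0$ with $\mathbb E\,k(\Pi_m\bar Y_t)\le\mathcal K$ such that*
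$$
\operatorname{Cov}(\Pi_mX\mid\Pi_m\bar Y_t=z)\preceq\Lambda\{2+4k(z)\}I, \tag{5.2}
$$
$$
|D^m_t(z)-D^{\pi,m}_t(z)|^2\le2\Lambda k(z), \tag{5.3}
$$
$$
|D^m_t(z)-D^m_t(z')|\le5\Lambda\{1+k(z)+k(z')\}\,|z-z'|. \tag{5.4}
$$

*Proof.* Let $\mu_z$ and $\pi_z$ be the conditional laws of $V=\Pi_m\bar Y_T/(T-t)$ given $\Pi_m\bar Y_t=z$ under the two data laws. Set $k(z)=\operatorname{KL}(\mu_z\|\pi_z)$. The conditional law of $\Pi_m\bar Y_t$ given $\Pi_m\bar Y_T$ is a Gaussian bridge kernel that does not depend on the data law. The chain rule and data processing give $\mathbb E\,k\le\mathcal K$.

Bayes' formula with this kernel shows that $\mu_{z+h}(dw)\propto e^{\langle h,w\rangle}\mu_z(dw)$, and likewise for $\pi_z$. Moreover,
$$
V=\frac z{T-t}+\Pi_mX+\frac{\Pi_m(W_T-W_t)}{T-t}.
$$
The means are therefore $M(z)=D^m_t(z)+z/(T-t)$ and $M^\pi(z)=D_t^{\pi,m}(z)+z/(T-t)$. Every $\pi_z$ has covariance at most $\Lambda I$, so $M^\pi$ is $\Lambda$-Lipschitz.

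Fix a unit vector $e$ and put $\varphi(w)=\langle e,w-M^\pi(z)\rangle$. All exponential tilts of $\pi_z$ obey the same covariance bound, so $\int e^{\lambda\varphi}d\pi_z\le e^{\Lambda\lambda^2/2}$ for real $\lambda$. Averaging over $\lambda\sim N(0,1/(2\Lambda))$ gives $\int e^{\varphi^2/(4\Lambda)}d\pi_z\le\sqrt2$. The entropy inequality $\int g\,d\mu_z\le k(z)+\log\int e^g\,d\pi_z$ now yields
$$
\Big(\int\varphi\,d\mu_z\Big)^2\le2\Lambda k(z),\qquad\int\varphi^2\,d\mu_z\le\Lambda\{2+4k(z)\}. \tag{5.5}
$$
These prove (5.3) and (5.2).

For (5.4), write $h=z'-z$, $\delta=M(z')-M(z)$, $k=k(z)$, and $k'=k(z')$. If $\Lambda|h|^2>1$, then (5.3) gives
$$
|\delta|\le\Lambda|h|+\sqrt{2\Lambda k}+\sqrt{2\Lambda k'}\le\Lambda(2+k+k')|h|.
$$

Suppose instead that $\Lambda|h|^2\le1$ and $\delta\neq0$. Take $e=\delta/|\delta|$, and let $f,f'$ be the densities of $\mu_z,\mu_{z'}$. Applying (5.5) at both points and recentering at $z'$ gives
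$$
\int\varphi^2(f+f')\le\Lambda(2+4k)+2\Lambda(2+4k')+2\Lambda^2|h|^2\le8\Lambda(1+k+k').
$$
The logarithmic mean is at most the arithmetic mean, so
$$
\int\frac{(f'-f)^2}{f+f'}\le\frac12\int(f'-f)\log\frac{f'}f=\frac12\langle h,\delta\rangle.
$$
Cauchy–Schwarz applied to $|\delta|=\int\varphi\,(f'-f)$ gives $|\delta|^2\le4\Lambda(1+k+k')|h||\delta|$.

In both cases $|\delta|\le4\Lambda(1+k+k')|h|$. Subtracting $h/(T-t)$ proves (5.4). ∎

**Theorem 5.3 (Pathwise uniqueness).** *Under Assumption 5.1, equation (3.1) has pathwise uniqueness on $[s,T]$ for every $\eta\ge0$.*

*Proof.* Fix $T_0\in(s,T)$ and take
$$
\bar v^m_t(z)=\alpha D_t^{\pi,m}(z)+(1-\alpha)z/t .
$$
By (5.1), its Jacobian is bounded independently of $m$. The law of total covariance gives
$$
\operatorname{Cov}(\Pi_mv_t(\bar Y_t)\mid\Pi_m\bar Y_t)\preceq\alpha^2\operatorname{Cov}(\Pi_mX\mid\Pi_m\bar Y_t).
$$
Lemma 5.2 therefore verifies (4.1)–(4.3) on $[s,T_0]$ with $\kappa_m=c(1+k_m)$, where $c$ depends only on $\alpha,s,\Lambda$. Apply Proposition 4.1, let $T_0\uparrow T$, and use continuity of the paths. ∎

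**Remark 5.4 (Scope of the theorem).** Log-concavity is used only through (5.1), so any reference law with that bound can replace $\pi$. The theorems of [20] concern a specified locally Lipschitz version of the drift. Theorem 5.3 assumes no continuous version, and its conclusion concerns admissible solutions.

## 6. Convergence of the samplers under refinement

We return to general projections $P_m$ and drive all finite samplers with one seed $(\xi,B)$, where $\xi\sim p_s$.

**Lemma 6.1 (Limits of finite samplers).** *For every data law with finite second moment, $(Y^m)$ is tight in $C([s,T];\mathsf H)$. Suppose $(Y^{m_i},Y^{n_i},\xi,B)$ converges in law, with $m_i,n_i\to\infty$. The first two components of the limit solve (3.1) on a common filtered space, with the same seed and with marginals $p_t$.*

*Proof.* At each time, $Y_t^m$ has the law of $P_m\bar Y_t$. By (3.4),
$$
\sup_m\mathbb E\int_s^T\|v_t^m(Y^m_t)\|^2dt<\infty,\qquad
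\lim_{n\to\infty}\sup_m\mathbb E\int_s^T\|(I-\Pi_n)v^m_t(Y^m_t)\|^2dt=0 .
$$
The drift integrals thus have tight $\frac12$-Hölder norms and uniformly small coordinate tails. They are tight by Arzelà–Ascoli. Also, $P_m\xi\to\xi$ and $P_mB\to B$ uniformly in time, almost surely. This proves tightness.

Let $Y$ be either limiting process. Its marginals are $p_t$. Independence of the future increments of $B$ from the joint past is preserved under convergence in law.

Choose a bounded continuous $g$ with $\int_s^T\!\int\|v_t-g_t\|\,dp_t\,dt<\varepsilon$. By (3.4),
$$
\limsup_m\mathbb E\int_s^T\|v^m_t(Y^m_t)-g_t(Y^m_t)\|\,dt\le\varepsilon .
$$
Replace $v^m$ by $g$ in (3.3), pass to the limit, and replace $g$ by $v$ using the marginals of $Y$. This gives
$$
\mathbb E\Big[1\wedge\sup_t\Big\|Y_t-\xi-\int_s^tv_u(Y_u)\,du-\eta B_t\Big\|\Big]\le2\varepsilon .
$$
Let $\varepsilon\downarrow0$. ∎

**Theorem 6.2 (One seed gives one function).** *Under Assumption 5.1, equation (3.1) has a solution $Y$ on $[s,T]$ that is adapted to the seed and has marginals $p_t$. Every admissible solution with this seed equals $Y$. For every sequence $(P_m)$ as in Section 3.3,*
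$$
\sup_{s\le t\le T}\|Y^m_t-Y_t\|\longrightarrow0\quad\text{in probability}.
$$
*If Assumption 5.1 holds for every $T$, then the outputs $\widehat X^m$ and $\widehat X$ exist, $\widehat X\sim\mu$, and $\mathbb E\|\widehat X^m-\widehat X\|^2\to0$.*

*Proof.* By Lemma 6.1 and Theorem 5.3, every limit law of pairs $(Y^{m_i},Y^{n_i})$ is concentrated on the diagonal. Hence $(Y^m)$ is Cauchy in probability. Its limit $Y$ is adapted to the seed, and Lemma 6.1 shows that it is a solution with marginals $p_t$. Theorem 5.3 identifies it with every other admissible solution having that seed. In particular, it does not depend on $(P_m)$.

For the outputs, write
$$
d(Y_t/t)=\frac\alpha t\{D_t(Y_t)-Y_t/t\}\,dt+\frac\eta t\,dB_t .
$$
Since $D_t(\bar Y_t)-\bar Y_t/t=-\mathbb E[W_t\mid\bar Y_t]/t$, the term in braces has $L^2$ norm at most $\sqrt{\operatorname{Tr}C/t}$. Thus $Y_t/t$ converges almost surely and in $L^2$, with
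$$
\|\widehat X-Y_t/t\|_{L^2}\le(2\alpha+\eta)\sqrt{\operatorname{Tr}C/t}.
$$
The same bound holds for every $Y^m$. The marginals give $\widehat X\sim\mu$. For fixed $t$, the variables $\|Y^m_t\|^2$ are uniformly integrable because they have the laws of $\|P_m\bar Y_t\|^2$. So $Y^m_t\to Y_t$ in $L^2$. Let $m\to\infty$ and then $t\to\infty$. ∎

By a change of measure, the same solution map and convergence in probability apply to any initial law absolutely continuous with respect to $p_s$.

Flow matching starts at zero signal. Let $Z$ be a noise sample independent of $X$. Dividing the interpolation $rX+(1-r)Z$ by $1-r$ and setting $\theta=r/(1-r)$ turns its ODE into
$$
\dot U_\theta=D_{\theta^2}(\theta U_\theta),\qquad U_0=Z. \tag{6.1}
$$
Admissibility now refers to the laws of $\theta X+Z$.

**Corollary 6.3 (Flow matching from pure noise).** *Suppose Assumption 5.1 holds for every $T$ with a possibly degenerate Gaussian $\pi$ whose covariance is at most $LC$. Then (6.1) has a unique admissible solution. Its output is a function of $Z$ with law $\mu$, and the outputs of the finite flows started from $P_mZ$ converge to it in $L^2$.*

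*Proof.* Bound (5.1) now holds for all $t>0$ with the given $L$. The reference field $D^{\pi,m}_{\theta^2}(\theta z)$ is affine in $z$, continuous at $\theta=0$, and $\theta L$-Lipschitz. Lemma 5.2 verifies (4.1)–(4.3) on every interval $[0,\theta_0]$, with an extra factor $\theta\le\theta_0$ in (5.4). Proposition 4.1 gives uniqueness.

The finite fields are locally Lipschitz up to $\theta=0$. Indeed, the posterior weight $e^{\theta\langle z,x\rangle-\theta^2|x|^2/2}$ is at most $e^{|z|^2/2}$, its integral is locally bounded below, and the data have a second moment. Superposition shows that the finite flows have the laws of $P_m(\theta X+Z)$, and Lemma 3.2 gives (3.4) for their drifts. These are the only facts about the drifts used in Lemma 6.1. The convergence argument of Theorem 6.2 therefore applies on $[0,\theta_0]$.

Finally, $Y_t=\sqrt t\,U_{\sqrt t}$ solves (3.1) with $\eta=0$, so the same bound on the outputs holds. ∎

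## 7. Failure of uniqueness

Consider a smoothness class
$$
\mathsf E=\Big\{x:\ \|x\|_{\mathsf E}^2=\sum_kw_kx_k^2<\infty\Big\},\qquad w_k>0,
$$
continuously embedded in $\mathsf H$. It lies in the Cameron–Martin space exactly when $\inf_kw_k>0$. The choice $\mathsf E=\mathsf H$ always has $\inf_kw_k=0$.

Take $\eta=1$. On a grid $s=t_0<\dots<t_N$, the DDPM sampler [11] with the posterior variance choice and exact finite denoiser is
$$
y_{i+1}=y_i+(t_{i+1}-t_i)D^m_{t_i}(y_i)+\Pi_m(B_{t_{i+1}}-B_{t_i}). \tag{7.1}
$$
It returns $D^m_{t_N}(y_N)$.

**Theorem 7.1 (A spurious solution and mode collapse).** *Suppose $\inf_kw_k=0$. Fix a finitely supported $h$, a number $\varepsilon\in(0,1)$, and a time $t_*>s$. There is a law $\mu$ with compact support in $\mathsf E$ such that*
$$
\mu(\{0\})=\varepsilon,\qquad\mu\{x:\|x-h\|_{\mathsf E}\le\varepsilon\}\ge1-\varepsilon,
$$
*and the following statements hold.*

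*(i) Assumption 5.1 holds at $T=t_*$ with $\pi=\delta_0$. Thus pathwise uniqueness holds up to time $t_*$.*

*(ii) The reverse SDE has a solution with $Y_s\sim p_s$ whose output is $0$ with probability at least $1-\varepsilon$. Its path law has bounded density with respect to that of $\bar Y$. In particular, it is admissible.*

*(iii) For $T>t_*$, no subsequence of the samplers (3.3) converges in probability in $C([s,T];\mathsf H)$.*

*(iv) For every fixed grid with $t_N>t_*$, the output of (7.1) tends to $0$ in probability as $m\to\infty$. This holds for both $y_0\sim(\Pi_m)_\#p_s$ and $y_0\sim N(0,sI_m)$.*

*Proof.* For $j\ge3$, put
$$
a_j^2=\frac{\log j}{3t_*},\qquad q_j=\frac{j^{-2/3}}{(\log j)^2}\le\frac12 .
$$
Choose increasing indices $k_j$, outside the support of $h$, with $w_{k_j}a_j^2\le\varepsilon^22^{-j}$. Let the coordinates $S_{k_j}$ be independent, equal to $a_j$ with probability $q_j$ and to zero otherwise. All other coordinates of $S$ vanish. Let $J\in\{0,1\}$ be independent of $S$ with $\mathbb P(J=0)=\varepsilon$, and set
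$$
X=J(h+S).
$$
The support is compact in $\mathsf E$, and $\|S\|_{\mathsf E}\le\varepsilon$. Since $\sum_jq_j=\infty$, we have $h+S\ne0$ almost surely.

Write $\gamma_t=\operatorname{Law}(W_t)$ and $\sigma_t=\operatorname{Law}(\bar Y_t\mid J=1)$. Let $L^m_t$ be the likelihood ratio of $\sigma_t$ to $\gamma_t$ on the first $m$ coordinates, and put $n=\max\{j:k_j\le m\}$ for large $m$. Then
$$
D_t^m=\frac{(1-\varepsilon)L^m_t}{\varepsilon+(1-\varepsilon)L^m_t}\,\Pi_m(h+\widehat S_t),\qquad 
\widehat S_{t,k_j}=\frac{a_jq_j\lambda_j}{1-q_j+q_j\lambda_j}, \tag{7.2}
$$
where $\lambda_j=\exp(a_jy_{k_j}-ta_j^2/2)$ and the other coordinates of $\widehat S_t$ vanish.

*Before the transition.* For $t\le t_*$, we have $\mathbb E_{\gamma_t}\lambda_j^2=e^{ta_j^2}\le j^{1/3}$. Consequently,
$$
\sup_m\mathbb E_{\gamma_t}(L^m_t)^2\le e^{t|h|^2}\prod_{j\ge3}\Big(1+\frac1{j(\log j)^4}\Big)<\infty,\qquad
\mathbb E_{\gamma_t}|\widehat S_t|^2\le\sum_{j\ge3}\frac{4a_j^2}{j(\log j)^4}<\infty. \tag{7.3}
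$$
Thus $\sigma_t$ has a density $L_t\in L^2(\gamma_t)$. This proves (i).

*After the transition.* Suppose $r=t/t_*\in(1,4/3)$, and consider the event $\{y_{k_j}>2ta_j\}$. Gaussian tail asymptotics give its probabilities under $\gamma_t$ and $\sigma_t$ as $u_j$ and $u_j+\delta_j$, where
$$
u_j=j^{-2r/3+o(1)},\qquad\delta_j=j^{-2/3-r/6+o(1)}=o(u_j).
$$
The squared Hellinger distance between the two laws of this coordinate is at least
$$
\big(\sqrt{u_j+\delta_j}-\sqrt{u_j}\big)^2\ge\frac{\delta_j^2}{4(u_j+\delta_j)}=j^{-1+(r-1)/3+o(1)}.
$$
Hellinger affinities multiply over independent coordinates. For some $c(t)>0$ and all large $m$, it follows that
$$
\mathbb E_{\gamma_t}\sqrt{L^m_t}\le\exp(-n^{c(t)}). \tag{7.4}
$$
Data processing through the bridge kernel extends (7.4) to every $t>t_*$. Hence $\sigma_t\perp\gamma_t$ for all such $t$.

The weight in (7.2) is at most $\sqrt{L^m_t/\varepsilon}$, and $|\Pi_m(h+\widehat S_t)|=O(n)$. Therefore
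$$
\mathbb E_{\gamma_t}|D^m_t|\longrightarrow0\qquad(t>t_*). \tag{7.5}
$$

*The spurious solution.* Let $\mathcal F_t$ be the completion of $\sigma(\bar Y_u:s\le u\le t)$. By singularity, $J$ is measurable with respect to $\mathcal F_{t_*+}=\bigcap_{t>t_*}\mathcal F_t$. On the other hand,
$$
a:=\mathbb P(J=0\mid\mathcal F_{t_*})=\frac{\varepsilon}{\varepsilon+(1-\varepsilon)L_{t_*}(\bar Y_{t_*})}>0\quad\text{almost surely}. \tag{7.6}
$$
Choose $\delta\in(0,1)$ with $\mathbb P(a<\delta)\le\varepsilon$. Define $\mathbb Q=G\,\mathbb P$ by
$$
G=\frac{\mathbf 1_{\{J=0\}}}{a}\,\mathbf 1_{\{a\ge\delta\}}+\mathbf 1_{\{a<\delta\}} .
$$
Then $0\le G\le1/\delta$ and $\mathbb E[G\mid\mathcal F_{t_*}]=1$. In particular, $\mathbb Q=\mathbb P$ on $\mathcal F_{t_*}$.

For $u\ge t_*$, the increments of the Brownian motion (3.2) after $u$ are independent of $\mathcal F_{u+}$, and $G$ is $\mathcal F_{u+}$-measurable. Their law and their independence from the past are therefore unchanged under $\mathbb Q$. So $\bar B$ is also a $\mathbb Q$-Brownian motion, and $\bar Y$ solves the same equation under $\mathbb Q$ with the same initial law. Its output is $X$, and
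$$
\mathbb Q(X=0)\ge\mathbb P(a\ge\delta)\ge1-\varepsilon .
$$
This proves (ii).

*No limit for a fixed seed.* When $\eta=1$, the process $P_m\bar Y$ solves (3.3) with its own innovation, so it has the path law of $Y^m$. A limit in probability of the $Y^m$ would have the law of $\bar Y$ and be adapted to the seed. By Lemma 6.1 it would solve (3.1), so its completed filtration would equal that of the seed. The latter is right-continuous by Blumenthal's law. But (7.6) shows that $J$ is not $\mathcal F_{t_*}$-measurable, although it is $\mathcal F_{t_*+}$-measurable. This contradiction proves (iii).

*Collapse of DDPM.* We show by induction that the law of $y_i$ is contiguous to $N(0,t_iI_m)$ as $m\to\infty$. That is, events of vanishing Gaussian probability have vanishing probability for $y_i$. The case $i=0$ follows from (7.3).

Assume the claim for $i$. By (7.3) or (7.5), $|D^m_{t_i}|$ is tight under the Gaussian law, and hence $|D^m_{t_i}(y_i)|$ is tight. The variable $y'=y_i+\Pi_m(B_{t_{i+1}}-B_{t_i})$ is contiguous to $N(0,t_{i+1}I_m)$, because Markov kernels preserve contiguity. Cauchy–Schwarz for the Gaussian shift gives, for every set $A_m$ and every $M$,
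$$
\mathbb P(y_{i+1}\in A_m)\le\mathbb P(|D^m_{t_i}(y_i)|>M)+e^{M^2(t_{i+1}-t_i)/2}\,\mathbb P(y'\in A_m)^{1/2}.
$$
Letting $m\to\infty$ and then $M\to\infty$ completes the induction. Contiguity at $i=N$ and (7.5) prove (iv). ∎

**Corollary 7.2 (The Cameron–Martin threshold).** *The following statements are equivalent.*

*(i) The space $\mathsf E$ is contained in the Cameron–Martin space.*

*(ii) For every law with finite second moment in $\mathsf E$, the reverse SDE has pathwise uniqueness on every $[s,T]$.*

*(iii) For every law $\mu$ with compact support in $\mathsf E$, every admissible solution of the reverse SDE started from $p_s$ has output law $\mu$.*

*Proof.* If (i) holds, these laws satisfy $\mathbb E|X|^2<\infty$. Theorems 5.3 and 6.2 give (ii) and (iii).

If (i) fails, Theorem 7.1(ii) with $\varepsilon<1/2$ contradicts (iii). Pathwise uniqueness would make the finite samplers converge, as in the proof of Theorem 6.2. Thus Theorem 7.1(iii) contradicts (ii). ∎

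On a torus with noise covariance $(I-\Delta)^{-r}$, the Sobolev class $H^\rho$ therefore guarantees uniqueness exactly when $\rho\ge r$. For data with finite second moment in $L^2$, white noise always gives uniqueness. No nondegenerate Gaussian noise with samples in $L^2$ has this property.

## 8. Uniqueness and score matching

In finite dimensions, the integrated score error between two data laws equals the growth of their relative entropy [22, 24]. On function space, the validity of this identity characterizes uniqueness among solutions with bounded path density. Let $\nu=f\mu$ be a probability measure with $f$ bounded above and away from zero, and define
$$
\Gamma(\nu)=\operatorname{KL}(p^\nu_T\|p_T)-\operatorname{KL}(p^\nu_s\|p_s)-\frac12\int_s^T\!\!\int|D^\nu_t-D_t|^2\,dp^\nu_t\,dt .
$$

**Theorem 8.1 (A criterion for arbitrary data).** *Let $\mu$ be any law on $\mathsf H$ with finite second moment. Then $\Gamma(\nu)\ge0$ for every such $\nu$. Moreover, the following statements are equivalent.*

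*(i) Every solution of the reverse SDE on $[s,T]$ that starts from $p_s$ and has bounded path density with respect to $\bar Y$ has the law of $\bar Y$.*

*(ii) $\Gamma(\nu)=0$ for every such $\nu$.*

*Proof.* Let $(\mathcal G_t)_{t\ge0}$ be the usual augmentation of the filtration of $\bar Y_{(t\vee s)\wedge T}$, and keep $\bar B$ constant outside $[s,T]$. Up to null sets, $\mathcal G_0=\sigma(\bar Y_s)$ and $\mathcal G_T$ is generated by the path on $[s,T]$.

The martingale $M_t^f=\mathbb E[f(X)\mid\mathcal G_t]$ starts at $(dp_s^\nu/dp_s)(\bar Y_s)$ and ends at $(dp^\nu_T/dp_T)(\bar Y_T)$. Its Kunita–Watanabe decomposition is
$$
M^f=M^f_0+\int\langle g,d\bar B\rangle+N^f,
$$
where $N^f_0=0$ and $N^f$ is orthogonal to every coordinate of $\bar B$.

Under $f(X)\mathbb P$, formula (3.2) for $\nu$ shows that $\bar B$ has drift $D^\nu-D$. Girsanov's theorem therefore gives $g_t=M^f_t\,(D^\nu_t-D_t)(\bar Y_t)$ almost everywhere. Itô's formula for $\Psi(x)=x\log x$ yields
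$$
\Gamma(\nu)=\frac12\mathbb E\int\frac{d\langle N^{f,c}\rangle}{M^f}
+\mathbb E\sum_t\big\{\Psi(M^f_t)-\Psi(M^f_{t-})-\Psi'(M^f_{t-})\Delta M^f_t\big\},
$$
where $N^{f,c}$ is the continuous part of $N^f$. The jumps of $M^f$ are those of $N^f$, and $\Psi''$ is bounded above and away from zero on the range of $M^f$. Thus $\Gamma(\nu)\ge0$, with equality exactly when $N^f=0$.

Assume (i). The martingale $N^f$ has bounded jumps, so it is bounded when stopped at $\tau=T\wedge\inf\{t:|N^f_t|\ge1\}$. For small $\delta>0$, the measure $(1+\delta N^f_\tau)\mathbb P$ preserves the initial law. By orthogonality and Lévy's characterization, $\bar B$ remains a Brownian motion under it. Statement (i) forces $N^f_\tau=0$, and hence $N^f=0$. This proves (ii).

Assume (ii), and let $1+N$ be the bounded density process of a solution as in (i). Then $N_0=0$. Since $\bar B$ is a martingale under both laws, $N$ is orthogonal to $\bar B$. By (ii) and linearity, $M^f-M^f_0$ is a stochastic integral against $\bar B$ for every bounded $f$. So $NM^f$ is a martingale. For $u<t$ and bounded $\mathcal G_u$-measurable $\zeta$,
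$$
\mathbb E[(N_t-N_u)f(X)\zeta]=\mathbb E[(N_tM^f_t-N_uM^f_u)\zeta]=0 .
$$
Thus $N$ is a martingale in the filtration $\sigma(X)\vee\mathcal G_t$. Up to null sets, this is the Brownian filtration generated by $(X,\bar Y_s)$ and the increments of $W$ on $[s,T]$. Brownian martingale representation writes $N$ as a stochastic integral against $W$. Each coordinate of $W-\bar B$ is continuous and of finite variation on $[s,T]$, so $[N,W^k]=[N,\bar B^k]=0$. Hence $N=0$, proving (i). ∎

By Theorem 6.2, the score-matching identity holds under Assumption 5.1. For the law in Theorem 7.1 and any $T>t_*$, it fails for some $\nu$. The relative entropy then exceeds the initial entropy plus the integrated score error, even when that error is measured in the Cameron–Martin norm.

## 9. Discussion

The exact score and initial law do not always determine the distribution generated by a function-space diffusion. In Theorem 7.1, a label is uncertain at time $t_*$ and known immediately afterward. The driving noise does not decide that label, so its probability can be changed without changing the equation. Finite relative entropy from a log-concave law excludes this behavior. In that case the seed determines one random function, and the finite samplers approximate it under every consistent sequence of projections.

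Several questions remain. The convergence in Theorem 6.2 has no rate, and it concerns continuous-time samplers with exact finite denoisers. We do not know whether absolute continuity can replace finite entropy in Assumption 5.1. Theorem 8.1 treats solutions with bounded path density, and we have not proved its criterion for the larger admissible class.
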